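# Density Ratio Estimation with Volatile Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimmed density ratio estimation was motivated in part by volatile samples, which respond to a change more strongly than the others. We ask whether the response of the majority can be recovered when a constant fraction of the samples follow the same log-linear model with other, arbitrary parameters. For an unknown log-concave reference distribution, we show that it can, and we determine the optimal rate in terms of the moments of the features. For bounded features the rate is $1/\log\log n$ if volatile samples may respond in any way, and $1/\log n$ if they only overreact. Heavier tails give faster rates. Our estimator trims the normalization term, needs no knowledge of the volatile proportion, and applies to sparse high-dimensional parameters. The lower bounds hold separately for each reference distribution. The responses are assumed to span a subspace of bounded dimension, and we prove that this assumption cannot be dropped.

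## 1 Introduction

Density ratio estimation (DRE) compares a sample from $P$ with a reference sample from $Q$ without modelling either distribution. In the log-linear model, $p(x)/q(x)\propto\exp\langle\delta^*,x\rangle$, and $\delta^*$ describes how the population responds to a change. Liu, Takeda, Suzuki and Fukumizu [13] pointed out that a few *volatile* samples can respond differently from the rest and dominate the estimate. Their example is a fertilizer trial in which some plants fail to adapt. They proposed to trim the samples with the largest ratios.

A volatile sample still comes from the same population. It is therefore natural to describe it by the same model, with its own parameter $\delta$. We consider two cases.

**Aggressive responses.** Each volatile sample has $\delta=\tau\delta^*$ for some unknown $\tau\ge1$.

**Arbitrary responses.** A volatile sample may respond more strongly, more weakly, or in another direction.

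In both cases volatile and healthy samples have the same support, so every region is contaminated. Can $\delta^*$ still be estimated consistently, and how fast?

Existing guarantees for robust DRE do not settle this. The outlier analysis of [13] requires a gap between outliers and inliers, and its truncation analysis requires a region where the ratio is exactly log-linear. Weighted DRE [15] requires the outliers to be rare or to receive small values of a preassigned weight function.

The closest results concern a known Gaussian $Q$, for which changing $\delta$ translates the distribution. Let $\varepsilon$ be the contaminated proportion and $L=\log(n\varepsilon^2)$. Kotekal and Gao [12] found the rate $\varepsilon/L^{1/2}$ for arbitrary shifts. Carpentier, Delattre, Roquain and Verzelen [4] found the rate $\varepsilon/L^{3/2}$ for one-sided shifts. The high-dimensional Gaussian problem is treated in [8]. For other location families, [7] characterizes the sample complexity up to polynomial factors through the characteristic function. These works rely on translation structure, which non-Gaussian exponential families lack. Contamination through the parameter of a family is also discussed in [1].

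In this paper we solve the problem for every log-concave $Q$, known only through its sample. Let $\sigma_j(h)$ be the $L^j(P)$ norm of $\langle h,x-\mathbb E_Px\rangle$. We show that the data determine $\delta^*$ up to an error $h$ satisfying

$$
\sum_{j\le L}\frac{\sigma_j(h)}{j}\lesssim\varepsilon\quad\text{(arbitrary responses)},\qquad L\,\sigma_L(h)\lesssim\varepsilon\quad\text{(aggressive responses)},
$$

and that neither bound can be improved by more than a constant. The two Gaussian rates are the case $\sigma_j\asymp\sqrt j$. The main tool is an exponential sum that oscillates as fast as possible while staying below a given moment generating function.

Our results are statistical, and we do not claim a polynomial-time algorithm in high dimensions.

Section 2 states the model and Section 3 defines the estimator. Section 4 gives the upper and lower bounds, and Section 5 evaluates them in examples. Section 6 concludes, and the proofs are in the Appendix.

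## 2 Preliminary: Log-linear Ratios and Trimming

We identify a sample with its feature vector $x\in\mathbb R^d$. Put $N(\delta)=\int e^{\langle\delta,x\rangle}dQ$. When this is finite, define the *tilt* $Q_\delta$ by $dQ_\delta/dQ=e^{\langle\delta,x\rangle}/N(\delta)$. The healthy distribution is $P=Q_{\delta^*}$.

We observe independent i.i.d. samples $X_q$ of size $n_q$ from $Q$ and $X_p$ of size $n_p$ from

$$
\tilde P=(1-\varepsilon)\,Q_{\delta^*}+\varepsilon\int Q_\delta\,dG(\delta).\tag{1}
$$

Here $Q$, $\delta^*$, $\varepsilon$ and the probability measure $G$ are unknown. The support of $G$ need not be bounded. Since $G$ may charge $\delta^*$, the model grows with $\varepsilon$.

Trimming at a fixed level is not consistent in this model. Let $Q=\mathcal N(0,1)$ and $\delta^*>0$. The unregularized population version of the estimator in [13], which keeps a fraction $\nu$, returns the positive part of the mean of the lowest $\nu$-fraction of $\tilde P$. If $\nu<1$, this is too small when $G$ is concentrated at $\delta^*$. If $\nu=1$, it is too large when $G$ is concentrated at $2\delta^*$.

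## 3 Density Ratio Estimation with a Trimmed Normalizer

Let $\mathcal V$ be the set of subspaces of $\mathbb R^d$ of dimension at most $m$ whose vectors are all $k$-sparse. We will assume that $\delta^*$ and $G$ lie in one unknown $V\in\mathcal V$. In fixed dimension, $m=k=d$ makes this no restriction.

Let $\mathcal A_i$ be the class of intersections of at most $i$ closed halfspaces with $2k$-sparse normals. Let $P_n,Q_n$ be the empirical distributions of $X_p,X_q$, and let $n=\min(n_p,n_q)$. The class $\mathcal A_{4m+1}$ has VC dimension $O_m(k\log 2d)$. By the VC inequality [6], with probability at least $1-\eta$,

$$
|P_n(A)-\tilde P(A)|\le D,\qquad |Q_n(A)-Q(A)|\le D\qquad\text{for all }A\in\mathcal A_{4m+1},\tag{2}
$$

where $D:=C_m\sqrt{(k\log 2d+\log(2/\eta))/n}$.

The sample $X_q$ cannot estimate $N(\delta)$ when $\delta$ is large. We use the *trimmed normalizer*

$$
\hat N(\delta)=\int_0^\infty\big[Q_n(e^{\langle\delta,x\rangle}\ge v)-D\big]_+\,dv .
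$$

This is the empirical normalizer with the largest $D$-fraction of its terms removed.

A *candidate* is a triple $(\theta,a,H)$, where $a\ge0$, $H$ is a nonnegative measure, and $\theta$ and $H$ lie in a common member of $\mathcal V$. It defines

$$
r(x)=ae^{\langle\theta,x\rangle}+\int e^{\langle\delta,x\rangle}dH(\delta),\qquad
\bar r(A)=a\sup_{x\in A}e^{\langle\theta,x\rangle}+\int\sup_{x\in A}e^{\langle\delta,x\rangle}dH(\delta).
$$

We look for the candidate that explains the data with the least volatile mass:

$$
\min\int\hat N\,dH\quad\text{s.t.}\quad a\hat N(\theta)\le1,\qquad
\Big|P_n(A)-\int_A r\,dQ_n\Big|\le D\,(1+\bar r(A)).\tag{3}
$$

The last constraint is imposed for all $A\in\mathcal A_{4m}$ with $\bar r(A)<\infty$. For fixed $\theta$ and $V$, problem (3) is linear in $(a,H)$. We let $\hat\delta$ be the $\theta$ of any feasible candidate whose objective is within $D$ of the infimum, and set $\hat\delta=0$ if there is none. The procedure uses only $m$, $k$ and $\eta$.

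## 4 Estimation Error in High-dimensional Settings

**Notations:** For integers $j,L\ge1$, let

$$
\sigma_j(h)=\big(\mathbb E_P|\langle h,x-\mathbb E_Px\rangle|^j\big)^{1/j},\qquad \omega_L(h)=\sum_{j=1}^L\frac{\sigma_j(h)}{j}.
$$

Both are norms in $h$. A superscript $R$ means that another distribution $R$ replaces $P$. We write $\|\cdot\|$ for the Euclidean norm. *Isotropic* means mean zero and identity covariance.

**Assumption 1.** $Q$ has a log-concave density on $\mathbb R^d$.

**Assumption 2.** $\mathbb E_P(dP/dQ)^\kappa\le\Gamma$ for some $\kappa\in(0,1]$ and $\Gamma<\infty$.

Assumption 2 holds whenever $N$ is finite near $\delta^*$. The ratio may be unbounded and may have infinite variance under $Q$.

### 4.1 A Base Theorem

We begin with a deterministic statement: two mixtures of tilts that nearly agree must have nearby dominant atoms.

Let $R$ be an isotropic log-concave distribution on $\mathbb R^\ell$ with bounded support. Put $M(t)=\mathbb E_Re^{\langle t,x\rangle}$ and $\rho_t(x)=e^{\langle t,x\rangle}/M(t)$. Let $0<\varepsilon\le1/4$, $a_1\ge0.7$ and $a_2\in[0,1]$. Let $\mu_1,\mu_2$ be nonnegative measures of combined mass at most $2.1\varepsilon$, and set

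$$
\Delta(x)=\Big[a_1+\int\rho_t(x)\,d\mu_1(t)\Big]-\Big[a_2\rho_h(x)+\int\rho_t(x)\,d\mu_2(t)\Big].
$$

**Theorem 1.** *There are $K_0,C_0,C$, depending only on $\ell$, with the following property. Suppose $K\ge K_0$ is an integer and $|\int_A\Delta\,dR|\le\varepsilon e^{-C_0K}$ for every cube $A$ in the support of $R$.*

*(i) Then $\omega^R_K(h)\le C\varepsilon$.*

*(ii) Suppose also that, for some vector $\delta$, the measure $\mu_1$ is carried by $\{\tau\delta-\delta:\tau\ge1\}$ and $\mu_2$ by $\{\tau(\delta+h)-\delta:\tau\ge1\}$. Then $K\sigma_K^R(h)\le C\varepsilon$.*

Part (i) locates the atom from the phase of a complex function, as Fourier methods do for translations [3, 12]. Our function is a product in the spirit of multiplier constructions for entire functions [11]. Part (ii) uses Chebyshev polynomials, as [4] did in the Gaussian case.

### 4.2 Consistency under Arbitrary Responses

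**Setting:** Model (1) holds, and $\delta^*$ and $G$ lie in a common $V\in\mathcal V$.

**Theorem 2.** *Under Assumptions 1 and 2, there are $C_*,C$ depending only on $(m,\kappa,\Gamma)$ such that the following holds. If $C_*D\le\varepsilon\le1/4$ and $L=\lceil\log(\varepsilon^2/D^2)\rceil$, then with probability at least $1-\eta$,*

$$
\omega_L(\hat\delta-\delta^*)\le C\varepsilon .
$$

**Remark:** If $\varepsilon<C_*D\le 1/4$, we may apply the theorem with $C_*D$ in place of $\varepsilon$. This gives $\sigma_2(\hat\delta-\delta^*)=O(D)$, the usual rate $\sqrt{k\log d/n}$ for clean data.

### 4.3 Consistency under Aggressive Responses

**Setting:** Model (1) holds, $\delta^*$ is $k$-sparse, and $G$ is carried by $\{\tau\delta^*:\tau\ge1\}$. In (3) we take $m=1$ and require $H$ to be carried by $\{\tau\theta:\tau\ge1\}$.

**Theorem 3.** *Under the conditions of Theorem 2, with probability at least $1-\eta$,*

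$$
L\,\sigma_L(\hat\delta-\delta^*)\le C\varepsilon .
$$

### 4.4 Lower Bounds

Both rates are optimal for each individual $Q$, even when $Q$ is known.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $\varepsilon\le1/4$ and $n_p\varepsilon^2\ge e^5$, and put $L_0=\lceil\log(n_p\varepsilon^2)\rceil$.*

*(i) If $\omega_{L_0}(h)\le c\varepsilon$, there are finitely supported $G_0,G_1$ on the line $\delta^*+\mathbb Rh$ such that the laws of $(X_p,X_q)$ under $(\delta^*,G_0)$ and $(\delta^*+h,G_1)$ are within total variation distance $1/8$.*

*(ii) If $h$ is a positive multiple of $\delta^*\neq0$ and $L_0\sigma_{L_0}(h)\le c\varepsilon$, the same holds with both hypotheses in the setting of Section 4.3.*

The hypotheses in (i) belong to the setting of Section 4.2 whenever $\delta^*$ and $h$ lie in a common $V\in\mathcal V$. The upper and lower bounds match up to constants when $L\asymp L_0$. For example, this is so if $\varepsilon$ and $\eta$ are fixed, $\log n_p\asymp\log n_q$, and $k\log d\le n^{1-\gamma}$ for a fixed $\gamma>0$.

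If $Q$ is exactly Gaussian, consistency requires no restriction on the span of the responses [8]. For an unknown $Q$, it fails without one already in logarithmic dimension.

**Theorem 5.** *Let $\bar n=\max(n_p,n_q)\ge2$, $\varepsilon\le1/4$ and $d\ge C\log\bar n$, where $C$ is an absolute constant. For every estimator $\hat\delta$ there is an instance of (1), with $\delta^*\in\{0,\varepsilon e_1\}$ and unrestricted $G$, such that Assumption 1 holds, Assumption 2 holds with $(\kappa,\Gamma)=(1,2)$, and*

$$
\Pr\big(\|\hat\delta-\delta^*\|\ge\varepsilon/2\big)\ge0.4 .
$$

## 5 Examples

Take $d=1$, $n_p=n_q=n$ and $L\asymp\log(n\varepsilon^2)$. Theorems 2–4 give the following optimal errors, up to constants.

| Healthy density $p(x)$ | $\sigma_j(1)$ | Arbitrary responses | Aggressive responses |
|---|---|---|---|
| bounded support | $1$ | $\varepsilon/\log L$ | $\varepsilon/L$ |
| $\propto e^{-\cosh x}$ | $\log(j+1)$ | $\varepsilon/(\log L)^2$ | $\varepsilon/(L\log L)$ |
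| $\propto e^{-\lvert x\rvert^\gamma}$, $\gamma\ge1$ | $j^{1/\gamma}$ | $\varepsilon/L^{1/\gamma}$ | $\varepsilon/L^{1+1/\gamma}$ |
| exponential | $j$ | $\varepsilon/L$ | $\varepsilon/L^2$ |

The first and last rows are the extremes among log-concave distributions. Light tails make the problem harder because the ratio is observed over a shorter range. For uniform $Q$, translation contamination can be overcome with polynomially many samples [7]. Under tilts, error $u$ requires a sample size doubly exponential in $\varepsilon/u$.

## 6 Conclusion

The response of the majority can be recovered in the presence of a constant fraction of volatile samples, even though no region is free of them. The moments of the features determine the optimal accuracy, and a minimum-distance estimator with a trimmed normalizer attains it adaptively. Efficient computation remains open. So do features without a log-concave density, such as the pairwise products used for Markov networks.

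## 7 Appendix

Positive constants $c,C$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

### 7.1 Facts on Log-concave Distributions

Marginals, tilts and restrictions to convex sets preserve log-concavity.

If $Y$ is an affine function of a log-concave vector, then for $i\ge j\ge1$,

$$
\|Y\|_{L^i}\le C\frac ij\|Y\|_{L^j},\qquad \Pr\big(|Y|\ge\tfrac12\|Y\|_{L^j}\big)\ge e^{-Cj},\tag{4}
$$

with $C$ absolute. The first bound is Borell's moment comparison [2, Section 2.4]. The second follows from it by the Paley–Zygmund inequality for $|Y|^j$. The first bound also gives

$$
\sigma_L\le C\omega_L,\qquad \omega_{L'}\le C(L'/L)\,\omega_L\quad(L'\ge L).\tag{5}
$$

An isotropic log-concave density $f$ on $\mathbb R^\ell$ satisfies $f\le C$ everywhere and $f\ge c_0$ on $\mathrm{Ball}(0,1/9)$, with constants depending on $\ell$ [14, Theorem 5.14]. For $s\ge0$, the set $U_s=\{f\ge c_0e^{-s}\}$ is therefore convex and contains this ball. Since $\sqrt{c_0f(x)}\le f(x/2)$,

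$$
\int_{U_s^c}f\le e^{-s/2}\int\sqrt{c_0f}\le2^\ell e^{-s/2}.\tag{6}
$$

**Lemma 1.** *Let $Q$ have a log-concave density on $\mathbb R^\ell$. Let $J_\alpha$ be the set of points $x$ such that every closed halfspace containing $x$ has mass at least $\alpha>0$. Then $J_\alpha$ is compact and convex, and $Q(J_\alpha^c)\le C\alpha^{1/(2\ell+2)}$.*

*Proof.* The complement of $J_\alpha$ is the union of the open halfspaces of mass below $\alpha$, which gives the first claim.

For the second, assume that $Q$ is isotropic with density $f$ and that $\alpha$ is small. Put $\varsigma=e^{-s}$. If $x\in(1-\varsigma)U_s$, then $\mathrm{Ball}(x,\varsigma/9)\subset U_s$. So every halfspace containing $x$ has mass at least $ce^{-(\ell+1)s}$. Choose $s$ to make this equal to $\alpha$.

Log-concavity gives $f((1-\varsigma)x)\ge f(x)^{1-\varsigma}c_0^\varsigma\ge(c_0/C)^\varsigma f(x)$. Hence

$$
Q(J_\alpha)\ge Q((1-\varsigma)U_s)\ge(1-\varsigma)^\ell(c_0/C)^\varsigma Q(U_s)\ge1-Ce^{-s/2}.\qquad\square
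$$

### 7.2 An Oscillating Exponential Sum

An *exponential sum* is a function $\Psi(t)=\sum_\iota\psi_\iota e^{\langle t,x_\iota\rangle}$ with finitely many *nodes* $x_\iota\in\mathbb R^\ell$ and complex coefficients. Its *weight* is $\sum_\iota|\psi_\iota|$.

Fix $b_1,\dots,b_K\in\mathbb R^\ell$ and $\beta=1/30$. Define slowly moving averages by $\bar b_0=0$ and $\bar b_j=(1-\beta/j)\bar b_{j-1}+(\beta/j)b_j$. Put

$$
w_j(t)=\frac Kj\big(e^{\beta\langle t,b_j\rangle/K}-1\big),\qquad z_j(t)=\frac Kj\big(e^{\beta\langle t,\bar b_{j-1}\rangle/K}-1\big),
$$

$$
\Psi(t)=e^{\langle t,\bar b_K\rangle}\prod_{j=1}^K(1-w_j)(1+z_j)(1+\mathrm iz_j-z_j^2).\tag{7}
$$

The last factor in each term produces the oscillation. The others control the modulus when $\langle t,b_j\rangle$ is very negative.

**Lemma 2.** *$\Psi$ is an exponential sum with nodes in $2\,\mathrm{conv}(0,b_1,\dots,b_K)$, weight at most $e^{9K}$, and $\Psi(0)=1$. If $\Lambda\ge0$ and $\langle t,b_j\rangle\le(\Lambda+j)/8$ for all $j$, then $|\Psi(t)|\le e^\Lambda$.*

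*Proof.* Each node is $\bar b_K$ plus at most $4K$ vectors of the form $\beta b_j/K$ or $\beta\bar b_j/K$. The weight is at most $\prod_j(1+2K/j)^4\le(3e)^{4K}\le e^{9K}$. Clearly $\Psi(0)=1$.

Write $y_j=\langle t,b_j\rangle$ and $u_j=\langle t,\bar b_j\rangle$. Both are at most $(\Lambda+j)/8$. By $e^v-1\ge v$ and Bernoulli's inequality,

$$
\beta y_j/j\le w_j\le e^{\beta y_j/j}-1,\qquad \beta u_{j-1}/j\le z_j\le e^{\beta u_{j-1}/j}-1.\tag{8}
$$

Since $u_j-u_{j-1}=\beta(y_j-u_{j-1})/j$, the value $\Psi(t)$ is the product over $j$ of

$$
\big[e^{\beta y_j/j}(1-w_j)\big]\,\big[e^{-\beta u_{j-1}/j}(1+z_j)\big]\,\big[1+\mathrm iz_j-z_j^2\big].
$$

If $w_j\le1$ and $|z_j|\le1$, each bracket has modulus at most one. This follows from (8) and the identity $|1+\mathrm iz-z^2|^2=1-z^2+z^4$. We are done if this holds for every $j$. Otherwise let $s$ be the last index at which it fails. Then

$$
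|\Psi(t)|\le e^{u_s}\prod_{j\le s}(1+|w_j|)(1+|z_j|)^3.
$$

*Bounding the product.* Let $\gamma_j=\prod_{i=j+1}^s(1-\beta/i)\ge j/s$ and $\pi_j=\beta\gamma_j/j$. Then $\gamma_ju_j=\sum_{i\le j}\pi_iy_i$ for $j\le s$, and $\sum_{j\le s}\pi_j\le1$. Consequently

$$
S:=\sum_{j\le s}\pi_j|y_j|=2\sum_{j\le s}\pi_j(y_j)_+-u_s\le\frac{\Lambda+s}4-u_s,\qquad |u_j|\le\frac{Ss}{j}.
$$

Let $B=e^{\beta(\Lambda+s)/(8K)}$. Using $|e^v-1|\le|v|e^{v_+}$ and $z_1=0$, we obtain for $j\le s$

$$
1+|w_j|\le B\,\frac sj\,(1+\pi_j|y_j|),\qquad 1+|z_j|\le B\,\frac{s^2}{j^2}\Big(1+\frac Ss\Big).
$$

Now use $\prod_{j\le s}(s/j)\le e^s$, the AM–GM inequality, and $4\log(1+v)\le v/2+5$. They give

$$
\log|\Psi(t)|\le u_s+4s\log B+7s+4s\log(1+S/s)\le\frac{u_s}2+\frac{\Lambda+s}4+12s.\tag{9}
$$

*Two cases.* If $\Lambda\ge18s$, the right side of (9) is at most $5(\Lambda+s)/16+12s\le\Lambda$.

If $\Lambda<18s$, then $y_s,u_{s-1}\le3s$, so $w_s,z_s\le1$ by (8). The failure at $s$ must then be $z_s<-1$, and (8) gives $u_{s-1}<-30s$. Hence $u_s\le-30s+1.1\le-28s$, and the right side of (9) is again at most $\Lambda$. $\square$

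### 7.3 Proof of Theorem 1

Assume $h\ne0$. Here $\sigma_j$, $\omega_K$ and $U_s$ refer to $R$. Put $\Lambda(t)=\log M(t)$, which is nonnegative by Jensen's inequality.

**Step 1: choice of points.** If $x\in\frac12U_s$, then $\mathrm{Ball}(x,1/18)\subset U_s$. Restricting the integral $M(t)$ to $\mathrm{Ball}(x+v,1/36)$ and applying Jensen's inequality gives

$$
\rho_t(x+v)\le Ce^s\qquad\text{for all }t,\quad x\in\tfrac12U_s,\quad \|v\|\le1/36.\tag{10}
$$

By (4) and (6), if $C_1$ is large, there are points $x_j\in U_{C_1j}$ with $|\langle h,x_j\rangle|\ge\sigma_j(h)/2$. By (10), $\langle t,x_j\rangle\le2\Lambda(t)+Cj$. Thus, for a large constant $C_2\ge16$, the points $b_j=x_j/C_2$ satisfy

$$
|\langle h,b_j\rangle|\ge c\,\sigma_j(h),\qquad \langle t,b_j\rangle\le(\Lambda(t)+j)/8\quad\text{for all }t.\tag{11}
$$

Put $s=C_1K$. The set $\mathcal B=2\,\mathrm{conv}(0,b_1,\dots,b_K)$ is contained in $\frac12U_s$.

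**Step 2: $\Delta$ is small on $\mathcal B$.** Fix $x\in\mathcal B$. Let $A$ be a cube centred at $x$ with half-diagonal $\varsigma=e^{-s-11K}\le1/72$. For $x'\in A$ and $t\ne0$, apply (10) at the point $x'+t/(72\|t\|)$. This gives

$$
\|\nabla\rho_t(x')\|=\|t\|\rho_t(x')\le Ce^s\|t\|e^{-\|t\|/72}\le Ce^s\min(\|t\|,1).
$$

So $\|\nabla\Delta\|\le Ce^s\zeta$ on $A$, where $\zeta=\varepsilon+\min(\|h\|,1)$. Also $R(A)\ge c\varsigma^\ell e^{-s}$. Comparing $\Delta(x)$ with its $R$-average over $A$, we get

$$
|\Delta(x)|\le Ce^s\big(\varsigma^{-\ell}\varepsilon e^{-C_0K}+\varsigma\zeta\big)\le e^{-10K}\zeta,\tag{12}
$$

provided $C_0$ and $K_0$ are large.

Call an exponential sum $\Phi=\sum\psi_\iota e^{\langle\cdot,x_\iota\rangle}$ *admissible* if its nodes lie in $\mathcal B$, its weight is at most $e^{9K}$, and $|\Phi|\le M$ almost everywhere for $\mu_1+\mu_2$. With $\bar a=a_2/M(h)$,

$$
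\sum_\iota\psi_\iota\Delta(x_\iota)=a_1\Phi(0)-\bar a\,\Phi(h)+\int\frac\Phi M\,d\mu_1-\int\frac\Phi M\,d\mu_2.\tag{13}
$$

Every admissible sum therefore satisfies

$$
|a_1\Phi(0)-\bar a\,\Phi(h)|\le\xi:=2.1\varepsilon+e^{-K}\zeta\le0.56.\tag{14}
$$

It suffices to prove the two conclusions with $\xi$ in place of $\varepsilon$. Indeed, $\|h\|=\sigma_2(h)\le C\sigma_1(h)$, so the term $e^{-K}\|h\|$ can be absorbed into either left side when $K_0$ is large.

**Step 3: proof of (i).** Indices with one sign of $\langle h,b_j\rangle$ contribute at least half of $\sum_{j\le K/2}|\langle h,b_j\rangle|/j$. Replace every $b_j$ of the other sign by $0$, and form the sum (7). By (11) and Lemma 2, $t\mapsto\Psi(\lambda t)$ is admissible for each $\lambda\in[0,1]$.

Let $\varphi(z)\in(-\pi,\pi)$ be the argument of $1+\mathrm iz-z^2$ for real $z$. This function is continuous, has the sign of $z$, and satisfies $|\varphi(z)|\ge\min(|z|,1)$.

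The numbers $z_j(\lambda h)$ have a common sign. So $\Psi(\lambda h)$ is a real multiple of $e^{\pm\mathrm i\phi(\lambda)}$, where $\phi(\lambda)=\sum_j|\varphi(z_j(\lambda h))|$. The distance from $a_1$ to the line of such multiples is $a_1|\sin\phi(\lambda)|$. By (14),

$$
|\sin\phi(\lambda)|\le\xi/0.7\le0.8\qquad(0\le\lambda\le1).
$$

Since $\phi$ is continuous and $\phi(0)=0$, we have $\phi(1)\le\arcsin(\xi/0.7)\le\min(0.93,C\xi)$. Thus $|z_j(h)|\le0.93$ for all $j$, and $\sum_j|z_j(h)|\le C\xi$.

Write $y_j=\langle h,b_j\rangle$ and $u_j=\langle h,\bar b_j\rangle$. By (8), $|z_j(h)|\ge1-e^{-\beta|u_{j-1}|/j}$, so $\beta|u_{j-1}|/j\le3|z_j(h)|$. As the $y_j$ have a common sign, $|u_i|\ge(\beta/i)\sum_{j\le i}|y_j|$. Therefore

$$
C\xi\ge\sum_{i=1}^{K-1}\frac{|u_i|}{i+1}\ge\beta\sum_{j<K}|y_j|\Big(\frac1j-\frac1K\Big)\ge\frac\beta2\sum_{j\le K/2}\frac{|y_j|}j\ge c\,\omega_{\lfloor K/2\rfloor}(h).
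$$

Now (5) proves (i).

**Step 4: proof of (ii).** Let $b=b_K$ be the point from Step 1. By (11), it suffices to show $K|\langle h,b\rangle|\le C\xi$. The constant function $1$ is admissible, so $|a_1-\bar a|\le\xi$ and $\bar a\ge0.14$.

*Case 1: $\langle\delta,b\rangle$ and $\langle\delta+h,b\rangle$ have opposite signs.* Their absolute values then add up to $|\langle h,b\rangle|$. Let $\lambda=\min(1,1/|\langle h,b\rangle|)$ and $\Phi(t)=e^{\lambda\langle t+\delta,b\rangle}-1$. This sum has nodes in $\mathcal B$ and weight at most $4$.

All four terms on the right of (13), taken with their signs, are on the same side of zero. Using (12) and $|e^v-1|\ge|v|/2$ for $|v|\le1$, we obtain

$$
0.07\min(1,|\langle h,b\rangle|)\le4e^{-10K}\zeta .
$$

For large $K_0$ this implies the claim.

*Case 2: both are nonnegative, or both are nonpositive.* In the first situation, put $y_0=\min(0,\langle h,b\rangle)$ and use the upper sign below. In the second, put $y_0=\max(0,\langle h,b\rangle)$ and use the lower sign. For $\lambda\in[0,1]$ with $v:=\lambda|\langle h,b\rangle|\le K$, define

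$$
Z(t)=e^{\lambda(\langle t,b\rangle-y_0)/K},\qquad \Phi(t)=T_K\Big(1\mp\frac{Z(t)-1}{15}\Big),
$$

where $T_K$ is the Chebyshev polynomial. The absolute values of the coefficients of $T_K$ sum to at most $3^K$. So $\Phi$ has nodes in $\mathcal B$ and weight at most $4^K$.

On the two rays carrying $\mu_1$ and $\mu_2$, the argument of $T_K$ is at most $1$. If it is at least $-1$, then $|\Phi|\le1\le M$. Otherwise $Z>31$, and the bound $|T_K(y)|\le(2|y|)^K$ for $|y|\ge1$, together with (11), gives

$$
|\Phi(t)|\le(2Z/15)^K\le(2/15)^Ke^{(\Lambda(t)+K)/8+K}\le M(t).
$$

Hence $\Phi$ is admissible.

One of $\Phi(0),\Phi(h)$ equals $1$. The other equals $\cos K\vartheta$, where $\vartheta\in[0,\pi]$ satisfies

$$
1-\cos\vartheta=|e^{\pm v/K}-1|/15\ge v/(30K).
$$

In particular $(K\vartheta)^2\ge Kv/15$. By (14) and $|a_1-\bar a|\le\xi$,

$$
1-\cos K\vartheta\le2\xi/a_1\le1.6 .
$$

Continuity in $\lambda$ forces $K\vartheta<\pi$. So $(K\vartheta)^2\le C\xi$, and $Kv\le C\xi$. For large $K_0$ this excludes $v=K$. Hence $\lambda=1$ is allowed, and the claim follows. $\square$

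### 7.4 Proof of Theorems 2 and 3

We work on the event (2). Let $\delta$ be $2k$-sparse and $A\in\mathcal A_{4m}$. Integrating (2) over the level sets of $e^{\langle\delta,x\rangle}$ gives

$$
\Big|\int_Ae^{\langle\delta,x\rangle}d(Q_n-Q)\Big|\le D\sup_Ae^{\langle\delta,x\rangle},\qquad
\int_0^\infty\big[Q(e^{\langle\delta,x\rangle}\ge v)-2D\big]_+dv\le\hat N(\delta)\le N(\delta).\tag{15}
$$

So the true candidate $\theta=\delta^*$, $a=(1-\varepsilon)/N(\delta^*)$, $dH=\varepsilon\,dG/N$ is feasible, with objective at most $\varepsilon$. The selected candidate $(\hat\delta,\hat a,\hat H)$, with ratio $\hat r$, therefore satisfies

$$
\hat a\hat N(\hat\delta)\le1,\qquad\int\hat N\,d\hat H\le\varepsilon+D\le1.1\varepsilon,\tag{16}
$$

provided $C_*\ge10$.

**Reduction to a bounded region.** Let $E$ be the sum of the true and selected subspaces. Its vectors are $2k$-sparse, its dimension $\ell$ is at most $2m$, and we may assume $\ell\ge1$. All tilts involved depend only on the projection of $x$ onto $E$, so we replace every distribution by its marginal on $E$.

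Let $\alpha=\sqrt{D/\varepsilon}\ge4D$, and let $J=J_\alpha$ be the set in Lemma 1. By Assumption 2, $P(J^c)\le\Gamma y^{-\kappa}+yQ(J^c)$ for every $y>0$. Taking $y=Q(J^c)^{-1/2}$ gives

$$
P(J^c)\le C(D/\varepsilon)^{c}.\tag{17}
$$

For nonzero $\delta\in E$, let $v_\delta=\max_Je^{\langle\delta,x\rangle}$. The set $\{e^{\langle\delta,x\rangle}>v_\delta\}$ is disjoint from $J$ and has $Q$-mass at least $\alpha$. Integrating over $v\le v_\delta$ in (15) yields

$$
\hat N(\delta)\ge\frac\alpha2\max_Je^{\langle\delta,x\rangle}+\int_Je^{\langle\delta,x\rangle}dQ.\tag{18}
$$

This also holds for $\delta=0$, since $\hat N(0)=1-D$ and $Q(J)\le1-\alpha$.

A parallelepiped $A\subset J$ corresponds to a member of $\mathcal A_{4m}$. By (16) and (18), the selected candidate has $\bar r(A)\le4/\alpha$. Combining (2), (3) and (15),

$$
\Big|\tilde P(A)-\int_A\hat r\,dQ\Big|\le2D(1+4/\alpha)\le10\varepsilon\sqrt{D/\varepsilon}.\tag{19}
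$$

**Applying the base theorem.** Let $R=P(\cdot\mid J)$, and index the tilts by $t=\delta-\delta^*$. On $J$, the measure $\tilde P-\hat rQ$ equals $\Delta\,R$, where $\Delta$ is as in Section 4.1 with $h=\hat\delta-\delta^*$ and

$$
a_1=(1-\varepsilon)P(J),\qquad a_2=\hat a\int_Je^{\langle\hat\delta,x\rangle}dQ .
$$

The mass of $\mu_1$ is at most $\varepsilon$. By (16) and (18), $a_2\le1$ and the mass of $\mu_2$ is at most $1.1\varepsilon$. An affine change of coordinates makes $R$ isotropic. It acts linearly on the tilts and preserves parallelepipeds.

Take $K=\lfloor c_1\log(\varepsilon/D)\rfloor$, with $c_1$ small and then $C_*$ large. By (17) and (19), Theorem 1 applies. It gives $\omega_K^R(h)\le C\varepsilon$. In the setting of Theorem 3, part (ii) applies with $\delta=\delta^*$ and gives $K\sigma_K^R(h)\le C\varepsilon$.

**Returning to $P$.** Let $Y=\langle h,x-\mathbb E_Rx\rangle$. Then $\|Y\|_{L^j(P)}\ge\sigma_j(h)/2$. For $j\le K$ and $c_1$ small, (4) and (17) give

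$$
R\big(|Y|\ge\sigma_j(h)/4\big)\ge e^{-Cj}-P(J^c)\ge\tfrac12e^{-Cj}.
$$

Hence $\sigma_j^R(h)\ge c\,\sigma_j(h)$ for $j\le K$. Since $K\le L\le CK$, both theorems follow from (4) and (5). $\square$

### 7.5 Proof of Theorem 4

We obtain the two hypotheses by duality, following the approach of [9, 16].

We use the following consequence of the maximum principle on a half-disc [10]. Suppose $\Phi$ is holomorphic on $\{|z|<T\}$, with $|\Phi|\le e^B$ there for some $B\geq 0$. Suppose also that $|\Phi(t)|\le e^{\lambda(t)}$ for real $t$, where $\lambda\ge0$ is continuous. Then, for nonreal $z$ with $|z|\le T/2$,

$$
\log|\Phi(z)|\le\frac1\pi\int_{-T}^T\frac{|\mathrm{Im}\,z|\,\lambda(t)}{|z-t|^2}\,dt+\frac{CB|z|}T.\tag{20}
$$

The last term appears because the semicircle has harmonic measure at most $C|z|/T$ at $z$.

**Cumulant bounds.** Assume $h\ne0$. Write $L=L_0$, $\sigma_j=\sigma_j(h)$ and $\omega=\omega_L(h)$. Let $Y=\langle h,x-\mathbb E_Px\rangle$ and $\Lambda(t)=\log\mathbb E_Pe^{tY}$. Set $t_j=c_2j/\sigma_j$ and $T=t_L$. If the absolute constant $c_2$ is small, (4) gives

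$$
\mathbb E_Pe^{2t_j|Y|}\le e^{2c_2j}+\sum_{i>j}(2eCc_2)^i\le e^j .
$$

So $\Lambda(t)\le j$ for $|t|\le2t_j$. As $Y$ is centred, also $0\le\Lambda(t)\le e(t/t_1)^2$ for $|t|\le t_1$. By considering the least $j$ with $|t|\le t_j$, we see that

$$
\Lambda(t)\le e\min\{1,(t/t_1)^2\}+\sum_{j\le L}\mathbf 1\{|t|>t_j\}\qquad(|t|\le T).
$$

It follows that

$$
\int_{-T}^T\frac{\Lambda(t)}{t^2}\,dt\le C\sum_{j\le L}\frac1{t_j}\le C\omega.\tag{21}
$$

**A bound for every test function.** Let $f_t=e^{tY-\Lambda(t)}$, the density of $Q_{\delta^*+th}$ with respect to $P$. Put $I=[-T,T]$ in case (i) and $I=[1,T]$ in case (ii). For real $g$ with $\|g\|_{L^2(P)}\le1$, let $F(t)=\mathbb E_P[gf_t]$ and

$$
\chi=\sup_IF-\inf_IF+e^{-L}.
$$

We claim that, when the constant $c$ in the theorem is small enough,

$$
|F(1)-F(0)|\le\varepsilon\chi.\tag{22}
$$

In case (i), let $\Phi(z)=\chi^{-1}\mathbb E_P[(g-F(0))e^{zY}]$. By Cauchy–Schwarz, $|\Phi|\le e^{2L}$ on $\{|z|<T\}$. On the real diameter, $|\Phi|\le e^{\Lambda}$.

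By (5), $L/T\le C\omega$. Choose $\varrho=c_3/\omega$, with $c_3$ absolute and small enough that $2\varrho\le\min(t_1,T)$. For $|z|\le\varrho$, the part of the integral in (20) over $|t|\le2\varrho$ is at most $1$. The rest is at most $C\varrho\omega$ by (21), because $|z-t|\ge|t|/2$ there. Thus $|\Phi|\le C$ on $\{|z|\le\varrho\}$.

We have $\Phi(0)=0$, and $\varrho>1$ for small $c$. Schwarz's lemma gives $|F(1)-F(0)|\le\chi|\Phi(1)|\le C\omega\chi$, which proves (22).

In case (ii), $T>8L^2$ for small $c$. Let

$$
\Phi(z)=\chi^{-1}e^{-Lz/T}\,\mathbb E_P[(g-F(1))e^{zY}].
$$

Then $|\Phi|\le e^{4L}$ on $\{|z|<T\}$. Convexity gives $\Lambda(t)\le Lt/T$ on $I$, so $|\Phi|\le1$ on $I$.

Apply (20), with $\lambda=0$, to $w\mapsto\Phi(1+w^2)$ on $\{|w|<\sqrt{T/2}\}$. It shows that $|\Phi(z)|\le C$ for $|z-1|\le T/(8L^2)$. Since $\Phi(1)=0$, Schwarz's lemma gives $|\Phi(0)|\le CL^2/T\le CL\sigma_L$. This proves (22) in case (ii).

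**The two hypotheses.** Consider the convex set of functions $\varepsilon\int f_t\,d(G_0-G_1)$, where $G_0,G_1$ are finitely supported probability measures on $I$. By the Hahn–Banach theorem, its $L^2(P)$ distance from $(1-\varepsilon)(f_1-f_0)$ is

$$
\sup_{\|g\|_{L^2(P)}\le1}\Big[(1-\varepsilon)(F(1)-F(0))-\varepsilon\big(\sup_IF-\inf_IF\big)\Big]\le\varepsilon e^{-L},
$$

where we used (22). So there are $G_0,G_1$ for which the densities $(1-\varepsilon)f_i+\varepsilon\int f_t\,dG_i$, $i=0,1$, differ by at most $2\varepsilon e^{-L}$ in $L^2(P)$.

The first density is at least $3/4$. Their $\chi^2$ divergence is therefore at most $6\varepsilon^2e^{-2L}\le6e^{-5}/n_p$. For $n_p$ samples, the total variation distance is at most $\frac12(\exp(6e^{-5})-1)^{1/2}<1/8$. The law of $X_q$ is the same under both hypotheses.

Finally, identify $t$ with $\delta^*+th$. In case (ii), each such point with $t\ge1$ is a multiple of both $\delta^*$ and $\delta^*+h$ by a factor of at least one. $\square$

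If the first hypothesis satisfies Assumption 2 with $(\kappa,\Gamma)$, the second satisfies it with $(\kappa/2,\sqrt{e\Gamma})$. This follows from Cauchy–Schwarz and $\Lambda\le1$ on $[0,3]$.

### 7.6 Proof of Theorem 5

We start from the usual two-point construction for arbitrary outliers [5], and then choose $Q$ so that its tilts imitate those outliers.

Let $\gamma_i=\mathcal N(i\varepsilon e_1,I_d)$ for $i=0,1$. Their total variation distance $\tau$ satisfies $c\varepsilon\le\tau\le\varepsilon$. Put

$$
B_0=(\gamma_1-\gamma_0)_+/\tau,\qquad B_1=(\gamma_0-\gamma_1)_+/\tau,\qquad\varepsilon'=\tau/(1+\tau)\le\varepsilon .
$$

Then $\Pi=(1-\varepsilon')\gamma_i+\varepsilon'B_i$ does not depend on $i$. Under each of $\gamma_0,\gamma_1,B_0,B_1$, the first coordinate has density at most $Ce^{-x_1^2/4}$. The other coordinates are standard normal, independent of it and of each other.

**The reference distribution.** For $z\ne0$, define the convex cone with apex $z$

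$$
\mathcal C(z)=\{x:\langle z-x,z\rangle\ge\tfrac12\|z-x\|\|z\|\}.
$$

Let $x,z$ be independent, each drawn from any of the four laws. The quantities $\|x\|^2/d$, $\|z\|^2/d$ and $\langle x,z\rangle/d$ concentrate exponentially near $1$, $1$ and $0$. So $x$ is interior to $\mathcal C(z)$ with probability at least $1-Ce^{-cd}$.

Under hypothesis $i$, draw $z_1,\dots,z_{n_0}$ independently from $B_i$, where $n_0=100\bar n^2$. Let $W=\bigcap_j\mathcal C(z_j)$. Let $\Omega$ be the event that every $z_j$ is interior to all the other cones and that $\gamma_0(W^c),\gamma_1(W^c)\le1/(100\bar n)$. A union bound and Markov's inequality give $\Pr(\Omega^c)\le C\bar n^4e^{-cd}\le0.01$.

On $\Omega$, take $Q=\gamma_0(\cdot\mid W)$ and $\delta^*=i\varepsilon e_1$. Let the volatile proportion be $\varepsilon'$, and let $G$ be uniform on $\{sz_1,\dots,sz_{n_0}\}$ for a large $s$. On $\Omega^c$, take $Q=\gamma_0$, the same $\delta^*$, and no volatile samples. In both cases $Q$ is log-concave and $\mathbb E_P(dP/dQ)\le2$.

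**The volatile samples.** Let $\Bbbk(z,\cdot)$ be the probability density proportional to $e^{\langle z,v\rangle}$ on $\mathcal C(z)-z$. It exists because $\langle z,v\rangle\le-\|z\|\|v\|/2$ there.

Fix a configuration in $\Omega$, and let $x\sim Q_{sz_j}$. By dominated convergence, the law of $s(x-z_j)$ converges to $\Bbbk(z_j,\cdot)$ in total variation as $s\to\infty$.

If instead $z\sim B_i$ and $v\sim\Bbbk(z,\cdot)$, then $z+v/s$ has density

$$
\int\Bbbk(x-v/s,v)\,B_i(x-v/s)\,dv .
$$

The density $B_i$ is continuous. By Fatou's lemma, the lower limit of this integral is at least $B_i(x)$ for $x\ne0$. Since both are probability densities, the law of $z+v/s$ converges to $B_i$ in total variation.

**Comparison.** Average the law of $(X_p,X_q)$ over the $z_j$, and compare it with $\Pi^{\otimes n_p}\otimes\gamma_0^{\otimes n_q}$. The total variation costs are:

- at most $0.01$ for the event $\Omega^c$;
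- at most $0.02$ for removing the conditioning on $W$ from the healthy and reference samples;
- at most $\bar n^2/(2n_0)=0.005$ for two volatile samples using the same $z_j$;
- $o(1)$ as $s\to\infty$ for the two limits above.

For large $s$, the averaged laws under $i=0$ and $i=1$ are therefore within $0.1$ of each other. Their parameters are at distance $\varepsilon$. So every estimator has error at least $\varepsilon/2$ with probability at least $0.45$ under one of the averaged laws, and hence with probability at least $0.4$ on some fixed instance. $\square$
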